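# Poincaré quadrature on a half-line: existence, logarithmic error and inconsistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Poincaré quadrature of Roustant, Lüthen and Gamboa is the Gaussian quadrature of the eigenfunctions associated with a Poincaré inequality on a compact interval. To apply it to a distribution $\mu=e^{-V}dx$ on $[0,\infty)$, one first truncates $\mu$ to $[0,L]$. We ask what happens when $L\to\infty$. We show that the $n$-node rule has a limit if and only if $\mu$ satisfies a Poincaré inequality, even when $\mu$ has no eigenbasis. Otherwise all nodes escape to infinity. If $V'\to\gamma\in(0,\infty)$ and $V''\to0$, the worst-case error in the weighted space $H^1$ is equivalent to
$$\frac1{2\sqrt3}\Big(\frac nL+\frac{\gamma\log n}{2\pi^2}\Big)^{-1}$$
as $n\to\infty$, uniformly in $L\in[1,\infty]$. If $V'$ is periodic, the untruncated rules need not converge to $\mu$, and we determine exactly when they do. Convergence fails for an explicit smooth density lying between two multiples of $e^{-x}$.

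## 1 Introduction

**Motivation.** Roustant, Lüthen and Gamboa (2022) associate a quadrature with every positive, continuous, piecewise $C^1$ density $e^{-V}$ on a compact interval. This *Poincaré quadrature* has $n$ nodes and positive weights, and is exact on the first $2n$ Neumann eigenfunctions of $-f''+V'f'$. Distributions such as the normal and the exponential enter this framework through truncation. The truncation point is largely arbitrary, so it matters whether the rule stabilizes as this point recedes, and whether it stays accurate.

**Problem considered.** Let $\mu$ be a probability distribution on $[0,\infty)$, and let $\mu_L$ be $\mu$ conditioned on $[0,L]$. Write $\nu_{n,L}=\sum_{i=1}^nw_i\delta_{x_i}$ for the Poincaré quadrature of $\mu_L$. Its worst-case error is
$$\mathrm{wce}(n,L)=\sup\Big\{\Big|\int f\,d\mu_L-\int f\,d\nu_{n,L}\Big| : \int(f^2+f'^2)\,d\mu_L\le1\Big\}.$$
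Does $\nu_{n,L}$ have a limit $\nu_{n,\infty}$? If so, does $\mathrm{wce}(n,\infty)$ tend to zero, and how fast? One cannot simply repeat the construction on the half-line: for the exponential distribution, the only square-integrable eigenfunctions are the constants.

**Existence of the untruncated quadrature.** The limit exists exactly when $\mu$ satisfies a Poincaré inequality (Theorem 1). Eigenvalues may merge as $L\to\infty$. The corresponding eigenfunctions are then replaced by derivatives in the spectral parameter, and the resulting family is still a $T$-system.

**Properties of the untruncated quadrature.** When $V'\to\gamma\in(0,\infty)$ and $V''\to0$, we obtain the error for all truncations at once (Theorem 2). In particular,
$$\mathrm{wce}(n,\infty)\sim\frac{\pi^2}{\sqrt3\,\gamma\log n}.$$
When $V'$ is periodic with positive mean, $\mathrm{wce}(n,\infty)\to0$ if and only if $f''-V'f'=-\lambda f$ has no nonzero bounded solution for any $\lambda>0$ (Theorem 3). If it has one, the largest weight stays bounded away from zero however many nodes are used.

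**Links with literature.** Roustant, Lüthen and Gamboa (2022) work on a fixed interval. They prove that the error tends to zero, compute it for the uniform distribution, and observe the rate $n^{-1}$ numerically for a truncated exponential. The effect of truncation on the Poincaré constant is studied by Roustant, Barthe and Iooss (2017).

For polynomial Gaussian rules on the line, Kazashi, Suzuki and Goda (2023) prove that Gauss–Hermite quadrature is suboptimal in weighted Sobolev spaces. The closest result to Theorem 2 is due to Suzuki (2026). For the polynomial rule of the logistic weight, he uses Christoffel functions to obtain a lower bound $c/\log n$ in $H^1$. Logarithmic rates of polynomial approximation for the weight $e^{-|x|}$ go back to Freud, Giroux and Rahman (1978). Bizeul and Klartag (2025) give a sharp $L^2$ form by complex analysis in a strip. Our spaces are not polynomial, and Theorem 2 gives both bounds, the exact constant and the dependence on $L$ for a class of densities. We know of no earlier counterpart of Theorems 1 and 3. Classical tools are credited where they are used. Two-sided truncation is not treated here.

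**Paper organization.** Section 2 collects known facts, and Section 3 constructs the limit quadrature. Section 4 gives general estimates for exponential tails. Sections 5 and 6 treat convergent and periodic $V'$, respectively.

## 2 Background

Throughout, the density $\rho=e^{-V}$ of $\mu$ is positive, continuous, and piecewise $C^1$ on bounded intervals. We write $F(x)=\mu([0,x])$, $\rho_L=\rho/F(L)$, $\mu_\infty=\mu$ and $M=2n-1$.

### 2.1 Poincaré basis of a truncated distribution

Let $Af=-(\rho f')'/\rho$. Let $\varphi(\cdot,\lambda)$ solve $A\varphi=\lambda\varphi$ with $\varphi(0)=1$ and $\varphi'(0)=0$. The Poincaré basis of $\mu_L$ consists, up to normalization, of the functions $\varphi(\cdot,\lambda_m(L))$, where $0=\lambda_0(L)<\lambda_1(L)<\cdots$ are the Neumann eigenvalues on $[0,L]$.

Set $h(x,\lambda)=\int_0^x\varphi(\cdot,\lambda)\,d\mu$. Then $\rho\varphi'=-\lambda h$ and
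$$-(h'/\rho)'=\lambda h/\rho,\qquad h(0)=0.\tag{2.1}$$
Thus the $\lambda_m(L)$, $m\ge1$, are the Dirichlet eigenvalues of (2.1) on $(0,L)$. By the min-max principle, they decrease with $L$ to limits $\lambda_m(\infty)\ge0$. Since $h(x,\cdot)$ is entire of order $1/2$ with simple zeros, Hadamard's theorem gives
$$h(x,\lambda)=F(x)\prod_{m\ge1}\Big(1-\frac{\lambda}{\lambda_m(x)}\Big).\tag{2.2}$$

The Poincaré constant $C_P(\mu)$ is the best constant in $\mathrm{Var}_\mu f\le C\int f'^2d\mu$. It equals $1/\lambda_1(\infty)$. One inequality follows by letting $L\to\infty$ in the Poincaré inequality of $\mu_L$. The other follows by extending functions on $[0,L]$ by a constant.

### 2.2 Quadrature with T-systems

A $d$-dimensional space of continuous functions on an interval is a *$T$-space* if its nonzero elements have at most $d-1$ zeros. A linear form on it is *strictly positive on $[a,b]$* if it is positive on every nonzero element that is nonnegative on $[a,b]$. We use two classical facts.

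* **(T1)** For $L<\infty$, the functions $h(\cdot,\lambda_m(L))$, $1\le m\le d$, span a $T$-space on $(0,L)$. Given $d-1$ points of $(0,L)$, some element of this space vanishes and changes sign exactly at these points (Gantmacher and Krein, 2002, Chapter IV).
* **(T2)** A strictly positive form on a $2n$-dimensional $T$-space on $[a,b]$ is represented by a quadrature with $n$ nodes in $(a,b)$ and positive weights (Karlin and Studden, 1966, Chapter II).

Two quadratures with at most $n$ nodes that agree on a $2n$-dimensional $T$-space are equal, since their difference has at most $2n$ atoms.

### 2.3 A one-sided kernel

We write $\widehat f(\xi)=\int f(x)e^{-i\xi x}dx$. For each $t>0$, Graham and Vaaler (1981) construct an integrable function $m_t\ge e^{-t|x|}$ with Fourier transform supported in $[-2\pi,2\pi]$ and
$$\int(m_t-e^{-t|x|})\,dx=\coth(t/2)-2/t.$$
See also Carneiro and Vaaler (2010, (1.6)–(1.9)).

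As $t\to0$, a vague limit point of $(m_t-e^{-t|x|})/(2t)$ is a positive measure of mass at most $1/12$. Its transform is $-\xi^{-2}$ for $|\xi|\ge2\pi$. Rescaling this one measure gives, for each $T>0$, a positive measure $J_T$ such that
$$J_T(\mathbb R)\le\frac{\pi^2}{3T^2},\qquad \widehat{J_T}(\xi)=-\xi^{-2}\quad\text{for }|\xi|\ge T.\tag{2.3}$$
The normalized measures $J_T/J_T(\mathbb R)$ converge weakly to $\delta_0$ as $T\to\infty$.

## 3 Poincaré quadrature without truncation

### 3.1 The limit T-system

For $L\le\infty$, let $u_j(x;L)$ be $(-1)^j$ times the divided difference of $\varphi(x,\cdot)$ at $\lambda_0(L),\dots,\lambda_j(L)$, with derivatives at repeated points. Set
$$\mathcal H_M(L)=\mathrm{span}\big(u_0(\cdot;L),\dots,u_M(\cdot;L)\big).$$
For finite $L$, this is the space on which $\nu_{n,L}$ is exact by definition. As $L\to\infty$, $u_j(\cdot;L)\to u_j(\cdot;\infty)$ in $C^1$ on bounded intervals. We call $\sum a_ju_j$ *normalized* if $\sum a_j^2=1$.

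The $u_j$ are linearly independent on every interval. Indeed, $\prod_{m<j}(A-\lambda_m(L))$ annihilates $u_0,\dots,u_{j-1}$ and maps $u_j$ to $\pm\varphi(\cdot,\lambda_j(L))$.

**Lemma 1 (Sign changes).** *Let $L\le\infty$, and let $G\not\equiv0$ be right-continuous on $(0,L)$. Suppose that*
$$Gf'\in L^1(0,L)\quad\text{and}\quad\int_0^LGf'\,dx=0\qquad\text{for all }f\in\mathcal H_M(L).\tag{3.1}$$
*Then $G$ changes sign at least $M$ times. Moreover, $\mathcal H_M(L)$ is a $T$-space on $[0,L]$, or on $[0,\infty)$ if $L=\infty$.*

*Proof.* Suppose that $G$ has fewer sign changes. If $L<\infty$, (T1) gives a normalized $f\in\mathrm{span}(u_1,\dots,u_M)$ with $Gf'\ge0$. If $L=\infty$, a limit point of such functions has the same property. Since $f'$ vanishes identically on no interval, $\int Gf'>0$, a contradiction.

If the $T$-property failed, a nonzero signed measure with at most $M+1$ atoms would annihilate $\mathcal H_M(L)$, which contains the constants. Its distribution function would satisfy (3.1) and have at most $M-1$ sign changes. ∎

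The next lemma is a form of the Chebyshev–Markov–Stieltjes inequalities.

**Lemma 2 (Separation).** *Let $\nu=\sum_{i=1}^nw_i\delta_{x_i}$ and $\tilde\mu\ne\nu$ be probability measures on $(0,L)$, $L\le\infty$. Suppose that $G(x)=\tilde\mu((0,x])-\nu((0,x])$ satisfies (3.1). Then*
$$G(x_i-)>0>G(x_i),\qquad\tilde\mu(\{x_i\})<w_i,\qquad\|G\|_\infty\le\max_iw_i.$$

*Proof.* The function $G$ is nonnegative before the first node, nonpositive after the last, and nondecreasing on each interval without nodes. It can therefore have $2n-1$ sign changes only if the first assertion holds for every $i$. The other two follow from $G(x_i-)-G(x_i)=w_i-\tilde\mu(\{x_i\})$. ∎

### 3.2 Main result

**Theorem 1 (Existence of the limit).** *Fix $n\ge1$.*

1. *If $C_P(\mu)<\infty$, the nodes and weights of $\nu_{n,L}$ converge as $L\to\infty$. The limit $\nu_{n,\infty}$ has $n$ distinct nodes in $(0,\infty)$ and positive weights. It is the only quadrature with at most $n$ nodes such that*
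$$\int f\,d\nu_{n,\infty}=\lim_{R\to\infty}\int_0^Rf\,d\mu\qquad\text{for all }f\in\mathcal H_{2n-1}(\infty).$$
2. *If $C_P(\mu)=\infty$, the smallest node of $\nu_{n,L}$ tends to infinity with $L$.*

*Proof.* For finite $L$, let $I_L(f)=\int f\,d\mu_L$ on $\mathcal H_M(L)$. If $I_L$ is strictly positive on $[a,b]\subset[0,L]$, then (T2) and uniqueness show that the nodes of $\nu_{n,L}$ lie in $(a,b)$.

*Case 1.* Since $\int\varphi(\cdot,\lambda_m(L))\,d\mu_L=\delta_{m,0}$, we have
$$I_L(u_j)=\frac1{\lambda_1(L)\cdots\lambda_j(L)}.$$
Define $I_\infty$ by the same formula, which is possible because $\lambda_1(\infty)>0$. We claim that $\int_0^Rf\,d\mu\to I_\infty(f)$ on $\mathcal H_M(\infty)$.

This is clear for $u_0=1$. For $j\ge1$, write (2.2) as
$$h(R,\lambda)=P_R(\lambda)\prod_{m=1}^j\big(1-\lambda/\lambda_m(R)\big).$$
For $m>j$ we have $\lambda_m(R)\ge\lambda_j(\infty)$. Hence $|P_R|\le1$ on the disc $|\lambda-\lambda_j(\infty)|<\lambda_j(\infty)$, which contains $\lambda_1(\infty),\dots,\lambda_j(\infty)$. By Cauchy's estimates, $h(R,\cdot)$ tends to zero at each of these points, as do its derivatives of order less than the multiplicity of the point in this list. Also $h(R,0)\to1$. The divided difference of $h(R,\cdot)$ at $\lambda_0(\infty),\dots,\lambda_j(\infty)$ therefore tends to the leading coefficient of $\prod_{m=1}^j(1-\lambda/\lambda_m(\infty))$. This proves the claim for $u_j$.

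In particular, $I_\infty(f)>0$ whenever $f\ge0$ on $[0,\infty)$ and $f\neq0$. It follows that there is an $R$ such that $I_L$ is strictly positive on $[0,R]$ for all $L\in[R,\infty]$. Otherwise there would be $L_k\ge k$ and normalized $f_k\in\mathcal H_M(L_k)$ with $f_k\ge0$ on $[0,k]$ and $I_{L_k}(f_k)\le0$. A limit point of $(f_k)$ would contradict the positivity just proved.

By Lemma 1 and (T2), $I_\infty$ is represented by a unique $n$-node quadrature $\nu_{n,\infty}$. The nodes of $\nu_{n,L}$ stay in $[0,R]$. Every weak limit point has at most $n$ atoms and represents $I_\infty$, so it equals $\nu_{n,\infty}$. Since the latter has exactly $n$ atoms, the nodes and weights converge.

*Case 2.* We first show that $\lambda_m(\infty)=0$ for all $m$. As $\lambda_1(\infty)=0$, there are compactly supported $v_k$ with
$$v_k(0)=0,\qquad\int v_k^2/\rho=1,\qquad\int v_k'^2/\rho\to0.$$
They tend to zero locally uniformly. Multiplying by a cutoff gives test functions for (2.1) with arbitrarily small Rayleigh quotient, supported arbitrarily far to the right. Choosing $m$ of them with disjoint supports proves the assertion.

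The functions $u_j=u_j(\cdot;\infty)$ thus satisfy $\rho u_j'=\int_0^xu_{j-1}\,d\mu$. Differentiating (2.2) at $\lambda=0$ gives
$$\int_0^Lu_1\,d\mu=F(L)\sum_{m\ge1}\lambda_m(L)^{-1}\longrightarrow\infty.$$
So $u_1$ increases to infinity and is not $\mu$-integrable.

Let $f=u_j+\sum_{i<j}a_iu_i$ with $j\ge1$. Then $f\ge u_1/2$ near infinity. This is clear for $j=1$. For $j\ge2$, the induction hypothesis gives $\rho f'\to\infty$, so eventually $f'\ge1/\rho\ge u_1'$. Hence the only integrable elements of $\mathcal H_M(\infty)$ are the constants.

Fix $R$, and suppose that $I_L$ fails to be strictly positive on $[R,L]$ along a sequence $L\to\infty$. Taking a limit of normalized functions and using Fatou's lemma, we obtain $f\in\mathcal H_M(\infty)\setminus\{0\}$ with $f\ge0$ on $[R,\infty)$ and $\int f\,d\mu\le0$. Then $f$ is integrable, hence a positive constant, which is absurd. So all nodes exceed $R$ for large $L$. ∎

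### 3.3 Examples

**Example 1 (Half-normal distribution).** Here $\lambda_m(\infty)=2m$, and $\mathcal H_M(\infty)$ consists of the even polynomials of degree at most $2M$. The limit is the positive half of the $2n$-node Gauss–Hermite rule, with doubled weights.

**Example 2 (Exponential distribution).** For $\rho=e^{-x}$, all positive eigenvalues $\lambda_m(L)=\frac14+(m\pi/L)^2$ merge at $1/4$. We have
$$\varphi\big(x,\tfrac14+k^2\big)=e^{x/2}\Big(\cos kx-\frac{\sin kx}{2k}\Big).$$
Expanding in $k^2$ shows that $\nu_{n,\infty}$ is the Gaussian rule for the constant $1$ and the functions $e^{x/2}x^{2j}(x-4j-2)$, $0\le j\le2n-2$. None of the latter belongs to $L^2(\mu)$. The one-node rule is $\delta_2$.

## 4 Quadrature error for exponential tails

### 4.1 Definitions and notations

**Assumption 1.** *$V$ is $C^2$, $V'$ and $V''$ are bounded, $V(x)/x\to\gamma\in(0,\infty)$, and $C_P(\mu)<\infty$.*

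In Sections 5 and 6 we have $V(y)-V(x)\ge\frac\gamma2(y-x)-C$ for $y\ge x$. The last condition then follows from Muckenhoupt's (1972) criterion $\sup_x(1-F(x))\int_0^x\rho^{-1}<\infty$.

From now on $L\ge1$. Positive constants $c,C$ may depend on $\mu$ and on auxiliary parameters, but not on $n$ or $L$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(dx)$.

The function $s=h/\sqrt{\rho(0)\rho}$ satisfies
$$-s''+qs=\lambda s,\qquad s(0)=0,\quad s'(0)=1,\qquad q=\tfrac14V'^2+\tfrac12V''.\tag{4.1}$$
Let $S_L=-d^2/dx^2+q$ on $(0,L)$ with Dirichlet conditions, and let $Q=\|q\|_\infty$. For finite $L$, the eigenvalues of $S_L$ are the $\lambda_m=\lambda_m(L)$, $m\ge1$, and
$$|\lambda_m(L)-(m\pi/L)^2|\le Q.\tag{4.2}$$
Its normalized eigenfunctions are $e_m=\sqrt{\rho_L/\lambda_m}\,\varphi_m'$, where $(\varphi_m)$ is the orthonormal Poincaré basis of $\mu_L$.

We describe the quadrature error by
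$$G(x)=\mu_L([0,x])-\nu_{n,L}([0,x]),\qquad g=g_{n,L}=G/\sqrt{\rho_L},$$
both extended by zero beyond $L$. For finite $L$, exactness means that $g\perp e_1,\dots,e_M$.

### 4.2 Uniform tail estimate

**Lemma 3.** *Under Assumption 1, for every $\alpha<\gamma/2$, all $n$ and all $L\in[1,\infty]$,*
$$\nu_{n,L}([x,\infty))\le Ce^{-2\alpha x},\qquad|g_{n,L}(x)|\le Ce^{-\alpha x},\qquad\int\rho^{-1/2}d\nu_{n,L}\le C.$$

*Proof.* By Theorem 1 it suffices to treat finite $L$. Fix $0<\lambda\le\lambda_1(\infty)/2$, and write $h_*=h(\cdot,\lambda)$ and $h_m=h(\cdot,\lambda_m)$. By (2.2), $h_*>0$ on $(0,L]$.

By Lemma 2, $G$ has exactly $M$ sign changes. Using (T1), choose $f=h_*+\sum_{m=1}^Ma_mh_m$ vanishing at these $M$ points. The $a_m$ are not all zero. The function $W=(h_*f'-h_*'f)/\rho$ satisfies
$$W(0)=0,\qquad(f/h_*)'=\rho W/h_*^2,\qquad W'=-\frac{h_*}\rho\sum_{m=1}^Ma_m(\lambda_m-\lambda)h_m.$$
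Suppose that $f$ had another zero, or a multiple zero, in $(0,L)$. Rolle's theorem would give $M$ distinct zeros of $W$ in $(0,L)$, and then $M$ zeros of $W'$, contrary to (T1).

So $f$ and $G$ change sign at the same points. Since $f(L)>0$ and $G<0$ near $L$, we have $fG\le0$. Therefore
$$\int\varphi(\cdot,\lambda)\,d(\nu_{n,L}-\mu_L)=-\lambda\int_0^L\frac{Gh_*}\rho=-\lambda\int_0^L\frac{Gf}\rho\ge0.$$
As $\int\varphi(\cdot,\lambda)\,d\mu_L=h_*(L)/F(L)>0$, we conclude that
$$\int\big(1-\varphi(\cdot,\lambda)\big)\,d\nu_{n,L}\le1.\tag{4.3}$$

By (4.2) and $\lambda_1(\infty)>0$, we have $\lambda_m(x)\ge c(1+m^2/x^2)$, so $\sum_m\lambda_m(x)^{-1}\le C_0x$ with $C_0$ depending only on $\mu$. Then (2.2) gives $h_*(x)\ge F(x)e^{-2C_0\lambda x}$. The nonnegative increasing function $1-\varphi(x,\lambda)=\lambda\int_0^xh_*/\rho$ is thus at least $c\,e^{-2C_0\lambda x}/\rho(x)$ for $x\ge2$.

Since $\lambda$ can be arbitrarily small, (4.3) yields $\nu_{n,L}([x,\infty))\le Ce^{\varepsilon x}\rho(x)$ for every $\varepsilon>0$. The same bound holds for $\mu_L$, hence for $|G|$. The three estimates follow from $V(x)/x\to\gamma$. ∎

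### 4.3 Formulas for the worst-case error

**Lemma 4.** *Under Assumption 1, $\mathrm{wce}(n,L)\le\|g_{n,L}\|$ for $L\le\infty$. For finite $L$,*
$$\mathrm{wce}(n,L)^2=\sum_{m\ge2n}\frac{\lambda_m}{1+\lambda_m}\langle g,e_m\rangle^2.\tag{4.4}$$
*Moreover, $\mathrm{wce}(n,L)\to\mathrm{wce}(n,\infty)$ as $L\to\infty$.*

*Proof.* Integration by parts gives $\int f\,d(\nu_{n,L}-\mu_L)=\langle g,\sqrt{\rho_L}f'\rangle$. The inequality follows. So does (4.4), on expanding $f$ in the orthonormal basis $\varphi_m/\sqrt{1+\lambda_m}$ of $H^1(\mu_L)$, as in Roustant, Lüthen and Gamboa (2022, Section 4.4).

By Theorem 1 and Lemma 3, $g_{n,L}\to g_{n,\infty}$ in $L^2$. Restricting test functions to $[0,L]$ gives $\liminf\mathrm{wce}(n,L)\ge\mathrm{wce}(n,\infty)$. Conversely, let $f_L$ be extremal for $\mathrm{wce}(n,L)$. Any sequence $L\to\infty$ has a subsequence along which $f_L$ converges weakly in $H^1_{\rm loc}$ to some $f$ in the unit ball of $H^1(\mu)$. Along it, $\sqrt{\rho_L}f_L'1_{[0,L]}\to\sqrt\rho f'$ weakly in $L^2$. This gives the reverse inequality. ∎

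## 5 The case of a convergent $V'$

In this section $V$ is $C^2$, $V'\to\gamma\in(0,\infty)$ and $V''\to0$, so that $q\to\gamma^2/4$. Set
$$\Lambda=\frac{2\pi n}L+\frac\gamma\pi\log n.$$
We will see that $\Lambda$ is the frequency up to which the rule is almost exact. Until Theorem 2, $L$ is finite. All limits are taken as $n\to\infty$, uniformly in $L\ge1$. Note that $\Lambda\to\infty$ and $\Lambda\le Cn$.

### 5.1 Approximate exactness beyond order $2n-1$

**Lemma 5.** *Fix $\delta\in(0,1/2)$, and let $\Pi$ be the spectral projector of $S_L$ on $[0,(1-\delta)^2\Lambda^2]$. Then, for large $n$,*
$$\|\Pi g\|\le C\Lambda^2\exp(-cn^{\delta/2})=o(\Lambda^{-2}).$$

*Proof.* Write $\lambda_m=\gamma^2/4+k_m^2$ with $k_m\in[0,\infty)\cup i[0,\infty)$. Since $\lambda_m\ge\lambda_1(\infty)>0$, we have $|\mathrm{Im}\,k_m|\le\kappa$ for a fixed $\kappa<\gamma/2$. By (4.2), $\mathrm{Re}\,k_m\ge m\pi/L-C$. Choose $\beta\in(\kappa,\gamma/2)$ with $(1-\delta)\gamma/(2\beta)\le1-\delta/2$.

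In the strip $|\mathrm{Im}\,k|\le\beta$ we have $|\sin(kx)/k|\le e^{\beta x}/\beta$. Variation of constants and Gronwall's lemma give
$$|s(x,\gamma^2/4+k^2)|\le\beta^{-1}\exp\Big(\beta x+\beta^{-1}\int_0^x|q-\gamma^2/4|\Big),$$
and the last integral is $o(x)$ as $x\to\infty$. By Lemma 3, the entire function
$$\Phi(k)=\int_0^Lg(x)\,s(x,\gamma^2/4+k^2)\,dx$$
is bounded by $C$ in this strip. It vanishes at $k_1,\dots,k_M$.

The map $k\mapsto e^{\pi k/(2\beta)}$ sends the open strip onto the right half-plane. The images $z_m$ of the $k_m$ lie in a fixed smaller sector, and $|z_m|$ is nondecreasing in $m$. Hence, for $m\le M<j$,
$$1-\Big|\frac{z_j-z_m}{z_j+\bar z_m}\Big|^2=\frac{4\,\mathrm{Re}\,z_j\,\mathrm{Re}\,z_m}{|z_j+\bar z_m|^2}\ge c\Big|\frac{z_m}{z_j}\Big|.$$
Dividing $\Phi$ by the corresponding Blaschke product yields
$$|\Phi(k_j)|\le C\exp\Big(-c\sum_{m\le M}|z_m/z_j|\Big).$$

Suppose that $\lambda_j\le(1-\delta)^2\Lambda^2$ and $2(1-\delta)n\le m\le M$. Then
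$$\mathrm{Re}(k_j-k_m)\le(1-\delta)\frac\gamma\pi\log n+C,$$
so $|z_m/z_j|\ge cn^{\delta/2-1}$. There are at least $\delta n$ such $m$, whence $|\Phi(k_j)|\le C\exp(-cn^{\delta/2})$.

Finally, $\langle g,e_j\rangle=e_j'(0)\Phi(k_j)$. On the range of $\Pi$ we have $|f'(0)|\le C(\|f\|+\|f''\|)\le C\Lambda^2\|f\|$. The sum of $e_j'(0)^2$ over this range is therefore at most $C\Lambda^4$. ∎

### 5.2 Upper bound

Positivity of the weights enters through the kernel (2.3), as in Hörmander's (1954) one-sided version of Bohr's inequality.

**Proposition 1.** *We have $\|g\|_\infty\to0$ and $\|g\|^2\le(1+o(1))\,\pi^2/(3\Lambda^2)$.*

*Proof.* Fix $\delta\in(0,1/2)$ and set $T=(1-2\delta)\Lambda$. Let $S^0=-d^2/dx^2$ on $(0,L)$ with Dirichlet conditions, and let $P$ be its spectral projector on $[0,T^2]$.

We compare $P$ and $\Pi$ by the argument of Davis and Kahan (1970). The operator $X=P(I-\Pi)$ satisfies $XS_L=S^0X+Pq(I-\Pi)$. Multiplying on the right by $S_L^{-1}(I-\Pi)$ gives
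$$(1-\delta)^2\Lambda^2\|X\|\le T^2\|X\|+Q,$$
so $\|X\|\le C\Lambda^{-2}$. Put $g_1=Pg$ and $g_2=g-g_1$. Lemmas 3 and 5, and the Cauchy–Schwarz inequality in the sine series of $g_1$, give
$$\|g_1\|\le C\Lambda^{-2},\qquad\|g_1'\|_\infty\le CT^{3/2}\|g_1\|\to0.$$

We have $g(0)=g(L)=0$ and
$$g'=\sqrt{\rho_L}+\tfrac12V'g-\eta,\qquad\eta=\rho_L^{-1/2}\nu_{n,L}\ge0.\tag{5.1}$$
By Lemma 3, the mass of $\eta$ and the total variation of $g$ are bounded. The coefficients of $g$ in the orthonormal sine basis are thus $O(\sqrt L/m)$, so $\|g_2\|^2\le C/T$ and $\|g\|\to0$. The one-sided bound $g'\le C$ and the boundary values then give $\|g\|_\infty^3\le C\|g\|^2\to0$.

Extend $g,g_1,g_2$ as odd $2L$-periodic functions, and the terms of (5.1) as even ones. Let $v$ be the primitive of $g_2$ with mean zero. Its frequencies exceed $T$ in modulus, so $v=J_T*g_2'$. By (5.1), $g_2'\le\sqrt{\rho_L}+o(1)$. The extensions of $\sqrt{\rho_L}$ are uniformly bounded and uniformly Lipschitz. Hence
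$$v\le\frac{\pi^2}{3T^2}\big(\sqrt{\rho_L}+o(1)\big).$$
This holds at every point, because $v$ is continuous.

Integration by parts on $[0,L]$ gives
$$\|g_2\|^2=\langle v',g\rangle=\int v\,d\eta-\langle v,\sqrt{\rho_L}\rangle-\tfrac12\langle v,V'g\rangle.$$
We bound the three terms.

* The first is at most $(1+o(1))\pi^2/(3T^2)$, since $\int\sqrt{\rho_L}\,d\eta=1$.
* For the second, write $v=U'$, where $U$ is a sine series with $\|U\|\le\|g\|/T^2$. Then $|\langle v,\sqrt{\rho_L}\rangle|=|\langle U,(\sqrt{\rho_L})'\rangle|=o(T^{-2})$.
* The third is at most $C\|g\|^2/T$ in modulus, since $\|v\|\le\|g\|/T$.

Adding $\|g_1\|^2$, we get $(1-C/T)\|g\|^2\le(1+o(1))\pi^2/(3T^2)$. As $\delta$ is arbitrary, the result follows. ∎

### 5.3 Lower bound on the weights

By Lemma 2, a weight exceeds the mass placed at its node by any other probability measure with the same moments. We construct such a measure from a Dirac comb, corrected by a spectral multiplier. Multipliers holomorphic in a strip are a standard way to preserve exponential decay (Taylor, 1989).

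**Proposition 2.** *Fix $\delta\in(0,1/2)$ and $R\ge1$. For large $n$, every node $x_i\in[\delta,\min(L,R)-\delta]$ satisfies*
$$w_i\ge\frac{(1-\delta)e^{-\delta\|V'\|_\infty}}{1+3\delta}\cdot\frac{2\pi\rho_L(x_i)}\Lambda.$$

*Proof.* Set $\omega=(1+3\delta)\Lambda$ and $\beta=(1+\delta)\gamma/2$. Fix $\alpha\in(\gamma/2,\beta)$, and write $\|f\|_\alpha=\|e^{\alpha x}f\|$. Let $S=S_L+Q$, whose potential $p=q+Q$ is nonnegative. Its eigenvalues are $t_m^2$, with $0<t_m\le m\pi/L+C$.

*Step 1: the multiplier.* Define
$$\Psi(k)=1-\prod_{m=1}^M\tanh\frac{\pi(k-t_m)}{4\beta}\,\tanh\frac{\pi(k+t_m)}{4\beta}.$$
This function is even, real on $\mathbb R$, holomorphic for $|\mathrm{Im}\,k|<2\beta$, and equal to $1$ at $t_1,\dots,t_M$. For $|\mathrm{Im}\,\zeta|\le\pi/4$ we have $|\tanh\zeta|\le1$ and $|1-\tanh\zeta|\le2e^{-2\mathrm{Re}\,\zeta}$. Hence, for $|\mathrm{Im}\,k|\le\beta$,
$$|\Psi(k)|\le\min\Big(2,\;Cn\,e^{-\frac\pi{2\beta}(|\mathrm{Re}\,k|-2\pi n/L)}\Big)\le Ce^{-c(|\mathrm{Re}\,k|-(1+\delta)\Lambda)_+}.\tag{5.2}$$
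For $\Theta(k)=k^{2l}\Psi(k)$ with $l\in\{0,1\}$, Cauchy's formula and evenness give
$$\Theta(t)=\frac1{\pi i}\int_{\mathbb R+i\beta}\frac{k\,\Theta(k)}{t^2-k^2}\,dk,\qquad t\in\mathbb R.\tag{5.3}$$
The same formula expresses $\Theta(\sqrt S)$ through the resolvent $\mathcal R_k=(S-k^2)^{-1}$.

*Step 2: a weighted resolvent bound.* We use the conjugation of Combes and Thomas (1973). For a unit vector $v$ in the domain of $S$, write $\langle v',v\rangle=i\tau$, where $\tau$ is real and $|\tau|\le\|v'\|$. Then
$$\langle e^{\alpha x}Se^{-\alpha x}v,v\rangle=(\tau+i\alpha)^2+\big(\|v'\|^2-\tau^2+\langle pv,v\rangle\big).$$
The last bracket is nonnegative, so this number lies in the parabolic region $\{\zeta^2:|\mathrm{Im}\,\zeta|\le\alpha\}$. For such $\zeta$ and $\mathrm{Im}\,k=\beta$, we have $|k^2-\zeta^2|\ge(\beta-\alpha)|k|$. Therefore
$$\|\mathcal R_kf\|_\alpha\le C\|f\|_\alpha/|k|.\tag{5.4}$$

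*Step 3: action on an oscillating function.* Fix $\chi\in C_c^\infty(-\delta,\delta)$ with $0\le\chi\le\chi(0)=1$, and set
$$a(x)=(1-\delta)\,\chi(x-x_i)\min_{|y-x_i|\le\delta}\sqrt{\rho_L(y)}.$$
For $|\xi|\ge\omega$, let $f=ae^{i\xi x}$ and $f_1=-2ia'e^{i\xi x}$. Then
$$(S-\xi^2)f=\xi f_1+f_2,\qquad(S-\xi^2)f_1=\xi f_3,$$
where $f,f_1,f_2,f_3$ are bounded by $C$ and supported in $[0,R]$. With $d=\xi^2-k^2$, these identities give
$$\mathcal R_kf=\frac fd-\frac{\xi f_1}{d^2}+\mathcal R_k\Big(\frac{\xi^2f_3}{d^2}-\frac{f_2}d\Big).$$
Using (5.3), its derivative in $t$, and (5.4), we obtain
$$\|\Theta(\sqrt S)f\|_\alpha\le C\Big(|\Theta(\xi)|+|\Theta'(\xi)|+\int_{\mathbb R+i\beta}|\Theta(k)|\Big(\frac{\xi^2}{|d|^2}+\frac1{|d|}\Big)|dk|\Big).$$
By (5.2) and Cauchy's estimate, the first two terms are $O(e^{-c|\xi|})$. Where $|\mathrm{Re}\,k|\le\frac{1+2\delta}{1+3\delta}|\xi|$, we have $|d|\ge c\xi^2$, and the integral of $|\Theta|$ is at most $C\Lambda^{2l+1}$. On the rest of the line, $|d|\ge\beta|\xi|$, and the integral of $|\Theta|$ is $O(e^{-c|\xi|})$. Thus
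$$\|S^l\Psi(\sqrt S)f\|_\alpha\le C\Lambda^{2l+1}\xi^{-2},\qquad l=0,1.\tag{5.5}$$

*Step 4: the competing measure.* Let $b$ be the right-continuous sawtooth with Fourier series $\sum_{j\ne0}e^{ij\omega(x-x_i)}/(ij\omega)$. It satisfies
$$|b|\le\frac\pi\omega,\qquad b'=\frac{2\pi}\omega\sum_{j\in\mathbb Z}\delta_{x_i+2\pi j/\omega}-1.$$
Put $r=\Psi(\sqrt S)(ab)$, a real function in the domain of $S$. Summing (5.5) over $\xi=j\omega$, with the coefficients of $b$, gives $\|r\|_\alpha\le C\Lambda^{-2}$ and $\|r''\|_\alpha\le C$. On any interval $E\subset[0,L]$ of length $1/\Lambda$, Sobolev's inequality gives
$$\sup_E(|r|+|r'|)\le C\big(\Lambda^{3/2}\|r\|_{L^2(E)}+\Lambda^{-1/2}\|r''\|_{L^2(E)}\big).$$
Hence $|r|+|r'|\le C\Lambda^{-1/2}e^{-\alpha x}=o(1)\sqrt{\rho_L}$, because $\alpha>\gamma/2$.

The function $ab-r$ vanishes at $0$ and $L$, and is orthogonal to $e_1,\dots,e_M$. So the measure
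$$\tilde\mu=\mu_L+\big(\sqrt{\rho_L}\,(ab-r)\big)'$$
agrees with $\mu_L$ on $\mathcal H_M(L)$. Its atoms are positive, and the rest of it has density at least $(\delta-o(1))\rho_L$. It is therefore a probability measure for large $n$. Lemma 2 gives
$$w_i>\tilde\mu(\{x_i\})=\frac{2\pi}\omega\,a(x_i)\sqrt{\rho_L(x_i)},$$
which implies the stated bound. ∎

### 5.4 Quadrature error

**Theorem 2 (Error for every truncation).** *Suppose that $V$ is $C^2$, $V'\to\gamma\in(0,\infty)$ and $V''\to0$. As $n\to\infty$, uniformly in $L\in[1,\infty]$,*
$$\Big(\frac nL+\frac{\gamma\log n}{2\pi^2}\Big)\,\mathrm{wce}(n,L)\longrightarrow\frac1{2\sqrt3}.$$

*Proof.* The assertion is that $\Lambda^2\,\mathrm{wce}(n,L)^2\to\pi^2/3$. By Lemma 4, it suffices to prove it uniformly over finite $L$. By (4.4) and Lemma 5,
$$\|g\|^2\ge\mathrm{wce}(n,L)^2\ge(1-o(1))\|g\|^2-o(\Lambda^{-4}).$$
In view of Proposition 1, only a lower bound on $\|g\|$ remains.

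By Lemma 2, $G$ vanishes at points $y_i$ with $0=y_0<x_1<y_1<\dots<x_n<y_n=L$. The node $x_i$ splits the cell $[y_{i-1},y_i]$ into two parts, whose masses satisfy $m_-+m_+=w_i$. Thus
$$\int_{y_{i-1}}^{y_i}G^2\,d\mu_L=\frac{m_-^3+m_+^3}3\ge\frac{w_i^3}{12}.$$
Fix $\delta$ and $R$, and let $E=[\delta,\min(L,R)-\delta]$. Since $\max_iw_i\le2\|G\|_\infty\to0$, the cells meeting $E$ have lengths tending to zero uniformly. Hence
$$\|g\|^2=\int\frac{G^2}{\rho_L^2}\,d\mu_L\ge\frac{1-o(1)}{12}\sum_{x_i\in E}w_i\Big(\frac{w_i}{\rho_L(x_i)}\Big)^2.$$
Apply Proposition 2, and use $\nu_{n,L}(E)=\mu_L(E)+o(1)$. As $\delta\to0$ and $R\to\infty$, we have $\mu_L(E)\to1$ uniformly in $L$. Therefore $\|g\|^2\ge(1-o(1))\pi^2/(3\Lambda^2)$. ∎

**Remark 1.** The logarithmic term takes over when $L$ exceeds the order $n/\log n$. Truncation is useful even when the target is $\mu$ itself. On the unit ball of $H^1(\mu)$, replacing $\mu$ by $\mu_L$ costs at most $C(1-F(L))^{1/2}$. With $L=(3/\gamma)\log n$, the rule $\nu_{n,L}$ therefore has error $O(n^{-1}\log n)$ for $\mu$, whereas $\nu_{n,\infty}$ has error of order $1/\log n$.

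## 6 The case of a periodic $V'$

In this section $V$ is $C^2$, and $V'$ has period $\ell$ and mean $\gamma>0$. Then $\rho$ lies between two multiples of $e^{-\gamma x}$, and $q$ is periodic.

### 6.1 Floquet exponent

The equation $-s''+qs=zs$ has Floquet multipliers of moduli $e^{\pm\ell\theta(z)}$, where $\theta\ge0$ is continuous on $\mathbb C$. We use the following standard facts (Eastham, 1973).

* The essential spectrum of $S_\infty$ is $\{\theta=0\}$, an unbounded union of real intervals. We denote its minimum by $\sigma$.
* The rest of the spectrum consists of isolated eigenvalues.
* The function $\theta$ is strictly decreasing on $(-\infty,\sigma]$.

The $\lambda_m(\infty)$, $m\ge1$, are the min-max values of $S_\infty$, so they lie in $[\lambda_1(\infty),\sigma]\subset(0,\infty)$. Since $\rho^{-1/2}$ solves the equation with $z=0$, we have $\theta(0)=\gamma/2$. Consequently the open set
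$$\Omega=\{z\in\mathbb C:\theta(z)<\gamma/2\}$$
contains $(0,\sigma]$.

For $z$ in a compact subset of $\Omega$, we have $|s(x,z)|\le Ce^{\alpha x}$ with some $\alpha<\gamma/2$. So if $r=O(e^{-\alpha x})$ for every $\alpha<\gamma/2$, the transform
$$\mathcal Fr(z)=\int_0^\infty r(x)\,s(x,z)\,dx$$
is holomorphic in $\Omega$.

For $j\ge1$, the function $\sqrt\rho\,u_j'(\cdot;\infty)$ is a nonzero multiple of the divided difference of $s$ at $\lambda_1(\infty),\dots,\lambda_j(\infty)$. Hence $\sqrt\rho\,r$ satisfies (3.1) on $(0,\infty)$ if and only if
$$\mathcal Fr\text{ vanishes at }\lambda_1(\infty),\dots,\lambda_M(\infty),\text{ counted with multiplicity.}\tag{6.1}$$
By Lemma 3, $\mathcal Fg_{n,L}\to\mathcal Fg_{n,\infty}$ locally uniformly in $\Omega$ as $L\to\infty$. Thus $r=g_{n,\infty}$ satisfies (6.1).

### 6.2 Consistency criterion

**Theorem 3 (Consistency of the limit rule).** *Let $V$ be $C^2$, with $V'$ periodic of positive mean. Consider on $[0,\infty)$, without boundary condition, the equation*
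$$f''-V'f'=-\lambda f.\tag{6.2}$$

1. *If (6.2) has no nonzero bounded solution for any $\lambda>0$, then $\mathrm{wce}(n,\infty)\to0$.*
2. *Otherwise, $\mathrm{wce}(n,\infty)$ and the largest weight of $\nu_{n,\infty}$ are bounded below by a positive constant, and no subsequence of $(\nu_{n,\infty})$ converges weakly to $\mu$.*

*Proof.* For $\lambda>0$, the map $f\mapsto\sqrt\rho f'$ is a bijection from the solutions of (6.2) to those of $-s''+qs=\lambda s$. The multipliers of (6.2) therefore have moduli $e^{\ell(\gamma/2\pm\theta(\lambda))}$. A nonzero bounded solution exists exactly when $\lambda\notin\Omega$.

*Case 1.* Here $(0,\infty)\subset\Omega$. By Helly's theorem, any subsequence of $(g_{n,\infty})$ has a further subsequence converging almost everywhere to some $g_*$. By Lemma 3, it converges in $L^2$, and its transforms converge locally uniformly in $\Omega$.

By (6.1), $\mathcal Fg_{n,\infty}$ has at least $2n-1$ zeros in the compact set $[\lambda_1(\infty),\sigma]$. Hurwitz's theorem forces $\mathcal Fg_*=0$ on the component of $\Omega$ containing $(0,\infty)$, hence on the spectrum of $S_\infty$. Parseval's identity for the eigenfunction expansion of $S_\infty$ gives $g_*=0$. Thus $\|g_{n,\infty}\|\to0$, and Lemma 4 concludes.

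*Case 2.* There is now $\lambda_*>\sigma$ with $\theta(\lambda_*)\ge\gamma/2$. As in Stieltjes' examples of indeterminate moment problems, we perturb $\mu$ without changing any moment. We first construct a real $C^1$ function $r\not\equiv0$ such that
$$r(0)=0,\qquad|r|+|r'|\le Ce^{-\gamma x/2},\qquad\mathcal Fr=0\ \text{ on }\ \Omega\cap\{\mathrm{Re}\,z<\lambda_*\}.\tag{6.3}$$
If $\lambda_*$ is an eigenvalue of $S_\infty$, then $s(\cdot,\lambda_*)$ is the decaying Floquet solution. It satisfies (6.3) by Green's formula.

Otherwise the line $\Gamma=\lambda_*+i\mathbb R$ is at positive distance from the spectrum, and $s(\cdot,\lambda_*)$ has exponential growth rate $\theta(\lambda_*)$. The zeros in (2.2) are real, so $|s(x,z)|\ge|s(x,\lambda_*)|$ for $z\in\Gamma$. Hence $\theta\ge\gamma/2$ on $\Gamma$.

For $z\in\Gamma$, let $\psi_z$ be the decaying Floquet solution with $\psi_z(0)=1$. If $\chi$ is a smooth compactly supported function with $\chi(0)=1$, then
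$$\psi_z=\chi-(S_\infty-z)^{-1}(-\chi''+q\chi-z\chi).$$
So $\psi_z$ depends continuously on $z$ in $H^2(0,\infty)$, with norm at most $C|z|^2$. Sobolev's inequality on one period and the Floquet relation give
$$|\psi_z(x)|+|\psi_z'(x)|\le C|z|^2e^{-\gamma x/2}.$$
By Green's formula, $\mathcal F\psi_z(\lambda)=1/(\lambda-z)$ for $\lambda\in\Omega$. Set
$$r=\int_{\mathbb R}(\lambda_*+it)^{-4}\,\psi_{\lambda_*+it}\,dt.$$
This function is real by conjugation symmetry, and obeys the bound in (6.3). Closing contours to the right gives $r(0)=0$, and $\mathcal Fr(\lambda)=0$ when $\mathrm{Re}\,\lambda<\lambda_*$. At a point $\lambda>\lambda_*$ of the essential spectrum, the residue gives $|\mathcal Fr(\lambda)|=2\pi\lambda^{-4}$. So $r\not\equiv0$, and (6.3) is proved.

For a small fixed $\varepsilon>0$, the measure $\tilde\mu=\mu+\varepsilon(\sqrt\rho\,r)'dx$ is a probability. By (6.1) and (6.3), Lemma 2 applies to $\nu_{n,\infty}$ with both $\mu$ and $\tilde\mu$, for every $n$. Their distribution functions differ by $\varepsilon\sqrt\rho\,r$, so
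$$\max_iw_i\ge\tfrac\varepsilon2\|\sqrt\rho\,r\|_\infty=:c_0>0.$$
By Lemma 3, a node of weight at least $c_0$ stays in a fixed bounded interval. Every weak limit point of $(\nu_{n,\infty})$ therefore has an atom.

Finally, take a tent function of height $1$ centred at such a node, with a fixed width so small that its $\mu$-integral is at most $c_0/2$. Its $H^1(\mu)$ norm is bounded independently of $n$, and its quadrature error is at least $c_0/2$. ∎

### 6.3 Examples

**Example 3 (An explicit inconsistent case).** Let
$$V'(x)=\frac{4(1+2\cos2x)}{5+3\sin2x}.$$
Its mean is $1$, so $\rho$ is smooth and lies between two multiples of $e^{-x}$. The bounded function $f=\cos x-\frac25\sin^3x$ satisfies
$$f'=-\tfrac15\sin x\,(5+3\sin2x),\qquad f''+f=-\tfrac45\sin x\,(1+2\cos2x)=V'f'.$$
So Case 2 applies, with $\lambda=1$. For each finite $L$, $\nu_{n,L}\to\mu_L$ as $n\to\infty$ (Roustant, Lüthen and Gamboa, 2022, Section 4.4). The limits in $n$ and in $L$ therefore cannot be exchanged.

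**Example 4 (Tilted periodic potentials).** Let $V=\gamma x+W+\text{const}$, where $W$ is any nonconstant periodic $C^2$ function. Both cases occur as $\gamma$ varies.

For $\gamma=0$, the potential $q=(e^{W/2})''/e^{W/2}$ is nonconstant and the band spectrum starts at $0$. By Borg's (1946) theorem, a nonconstant periodic potential has an open gap, so $\theta(\lambda_*)>0$ for some $\lambda_*>0$. By continuity in $\gamma$, the rule is inconsistent for all sufficiently small $\gamma>0$.

In contrast, the rule is consistent as soon as $V'\ge0$. Otherwise (6.2) would have, for some $\lambda>0$, a nonzero real Floquet solution $f$ with multiplier in $[-1,1]$. The quantity $\lambda f^2+f'^2$ would then not increase over a period, while its derivative is $2V'f'^2\ge0$. This forces $f'=0$ on an interval where $V'>0$, and hence $f=0$.
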